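\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A short proof of the discrete-time stochastic maximum principle under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We give a short proof of the maximum principle of Hu, Ji and Li for discrete-time stochastic control under a sublinear expectation. We work under their assumptions, which allow random coefficients, arbitrary convex control domains, and square integrable noise and controls. The cost is differentiated path by path. One application of the Hahn--Banach theorem to the linearized cost then gives both a worst-case probability $P^{\ast}$ and the variational inequality under $P^{\ast}$, and the maximum principle follows by conditioning. The proof uses neither weak convergence of measures nor a minimax theorem.

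\textbf{Key words}. Stochastic maximum principle, Sublinear expectation, Robust control, Separation theorem, Convex composite optimization

\textbf{AMS subject classifications.} 93E20, 93C55, 49K35

\section{Introduction}

The maximum principle expresses the optimality of a control through a pointwise condition on a Hamiltonian. For stochastic systems under a single probability, see \cite{P90,YZ} in continuous time and \cite{LZ,WZ} in discrete time. When the law of the noise is uncertain, the cost is an upper expectation $\E=\sup_{P\in\cP}E_P$ over a possibly non-dominated family $\cP$. One must then also find the probability under which the condition holds.

Hu, Ji and Li \cite{HJL} did this for the problem of minimizing
\[
J(u)=\E[G(u)],\qquad G(u)=\sum_{k=0}^{N-1}f(k,X_k,u_k)+\varphi(X_N),
\]
where $u_k$ takes values in a convex set and
\[
X_{k+1}=b(k,X_k,u_k)+\sum_{l=1}^{d}\sigma^l(k,X_k,u_k)W_{k+1}^l,\qquad X_0=x_0 .
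\]
They assume that the noise and the controls lie in the space $L_c^2$ and that the coefficients satisfy the growth and smoothness conditions (H1)--(H3) below. Their main result \cite[Theorem 4.6]{HJL} says that every optimal control $u^{\ast}$ satisfies the first-order Hamiltonian condition under some $P^{\ast}\in\cP$ that attains $J(u^{\ast})$.

The proof in \cite{HJL} follows the method of Hu and Ji \cite{HJ}. After remainder estimates for the state and for the cost, the directional derivative of $J$ is computed from a weak limit of worst-case measures for perturbed controls. This limit depends on the direction, and Sion's minimax theorem and a second weak limit are used to remove the dependence. The same scheme is used for related robust problems by Hu and Wang \cite{HW} and, in discrete time, by He \cite{He}.

We prove the same theorem without differentiating $J$. Let $\Gamma^u$ be the pathwise derivative of $G$ at $u^{\ast}$ in the direction $u-u^{\ast}$. The convexity of $\E$ turns optimality into
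\[
\E[G(u^{\ast})+\Gamma^u]\geq J(u^{\ast})\quad\text{for all admissible }u .
\]
The random variables $G(u^{\ast})+\Gamma^u$ form a convex set. By separation, the inequality remains true with $\E$ replaced by a single $E_{P^{\ast}}$. The choice $u=u^{\ast}$ shows that $P^{\ast}$ attains $J(u^{\ast})$, and what is left is $E_{P^{\ast}}[\Gamma^u]\geq0$. Thus keeping the zero-order term $G(u^{\ast})$ removes both weak limits and the minimax step. In addition, a single pathwise bound replaces the remainder estimates for the state and the cost.

The ingredients are classical; our contribution is to combine them in this setting. Passing to the linearized problem is a standard device of convex composite optimization (see Burke \cite{B85,B87}). The separation step in Lemma \ref{sep} is a case of the Mazur--Orlicz theorem \cite{MO}. The Daniell--Stone theorem is used as in Peng's representation of sublinear expectations \cite{P19}; see also Li and Hu \cite{LH}, who represent convex expectations by separation. Conditioning a non-adapted adjoint state is well known under one probability (see Carpentier, Cohen and Dallagi \cite[Section 2]{CCD}), and the explicit formula in the proof of \cite[Lemma 4.5]{HJL} is of this kind. The observation that products of successive noises remain square integrable is taken from \cite{HJL}. No lemma of that paper is assumed.

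Section 2 describes the framework and proves three auxiliary lemmas. Section 3 states the control problem, and Section 4 proves the maximum principle. Section 5, which the proof does not need, contains three small examples.

\section{Preliminaries}

We use the framework of \cite{HJL}; a general reference is \cite{P19}.

Fix $N\geq1$, a set $\Omega$ and maps $W_k=(W_k^1,\ldots,W_k^d)^T:\Omega\to\R^d$, $1\leq k\leq N$. Put $W=(W_1,\ldots,W_N)$, $\F_k=\sigma(W_1,\ldots,W_k)$ and
\[
Lip(\F_k)=\{\phi(W_1,\ldots,W_k):\phi\in C_{b,Lip}(\R^{d\times k})\},
\]
where $C_{b,Lip}$ stands for bounded Lipschitz functions, $\F_0$ is trivial and $Lip(\F_0)=\R$. Let $\{F_\theta:\theta\in\Theta\}$ be Borel probabilities on $\R^d$. For $\phi\in C_{b,Lip}(\R^{d\times N})$ put $\E[\phi(W)]=\phi_0$, where
\begin{equation}\label{rec}
\phi_N=\phi,\qquad \phi_k(x_1,\ldots,x_k)=\sup_{\theta\in\Theta}\int\phi_{k+1}(x_1,\ldots,x_k,y)F_\theta(dy).
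\end{equation}
The standing assumptions are as follows.

\begin{description}
\item[(A1)] $W(\Omega)=W_1(\Omega)\times\cdots\times W_N(\Omega)$, and each $F_\theta$ gives full mass to the closure of each $W_k(\Omega)$.
\item[(A2)] $\sup_{\theta}\int|y|F_\theta(dy)<\infty$.
\item[(A3)] If a Borel probability $Q$ on $\R^{d\times N}$ satisfies $E_Q[\phi]\leq\E[\phi(W)]$ for all $\phi\in C_{b,Lip}(\R^{d\times N})$, then $Q=P\circ W^{-1}$ for some probability $P$ on $(\Omega,\F_N)$.
\end{description}

Let $\cP$ be the set of probabilities $P$ on $(\Omega,\F_N)$ with $E_P\leq\E$ on $Lip(\F_N)$. Under these assumptions $\E$ is well defined and equals $\sup_{P\in\cP}E_P$ on $Lip(\F_N)$, by \cite[Lemma 1.3.5]{P19} and (A3). This supremum defines $\E$ on other random variables. For $p=1,2$ let $\|\xi\|_p=\E[|\xi|^p]^{1/p}$, and let $L_c^p(\F_k)$ be the closure of $Lip(\F_k)$ among the $\F_k$-measurable variables of finite norm. Variables at distance zero are identified. A vector belongs to $L_c^p(\F_k)$ when its components do. As in \cite{HJL}, we assume throughout that
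\[
|W_k|\in L_c^2(\F_k),\qquad k=1,\ldots,N .
\]

Approximation from $Lip(\F_k)$ shows that $L_c^p(\F_k)$ is stable under Lipschitz functions of finitely many variables and under multiplication by elements of $Lip(\F_k)$. With the Cauchy--Schwarz inequality, it also shows that a product of two elements of $L_c^2(\F_k)$ lies in $L_c^1(\F_k)$. We shall also use the following standard test, for $\eta\in L^1(P)$:
\begin{equation}\label{test}
E_P[g\eta]\geq0\ \text{ for all }g\in Lip(\F_k)\text{ with }0\leq g\leq1
\quad\Longrightarrow\quad E_P[\eta|\F_k]\geq0\ \ P\text{-a.s.}
\end{equation}
It holds because indicators of closed subsets of $\R^{d\times k}$ are pointwise limits of $[0,1]$-valued Lipschitz functions, and finite Borel measures on $\R^{d\times k}$ are regular.

The first lemma is our substitute for dominated convergence. It is a form of the uniform integrability of elements of $L_c^1$ (cf.\ \cite{DHP}). From now on $C$ denotes a non-random constant whose value may vary.

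\begin{lemma}\label{dom}
Let $0\leq Z\in L_c^1(\F_N)$, and let $\xi_i$ be $\F_N$-measurable with $|\xi_i|\leq CZ$. If $\xi_i\to0$ uniformly on $\{Z\leq\alpha\}$ for every $\alpha>0$, then $\|\xi_i\|_1\to0$.
\end{lemma}

\begin{proof}
Take $Z'\in Lip(\F_N)$ and $\alpha>2\sup|Z'|$. On $\{Z>\alpha\}$ we have $Z\leq2|Z-Z'|$. Hence $\limsup_i\|\xi_i\|_1\leq2C\|Z-Z'\|_1$, which can be made arbitrarily small.
\end{proof}

\begin{lemma}\label{noise}
Put $M=\max_j\E[|W_j|^2]$ and let $0\leq k<N$.
\begin{description}
\item[(i)] $E_P[|W_{k+1}|^2\,|\F_k]\leq M$ $P$-a.s., for every $P\in\cP$.
\item[(ii)] If $\xi\in L_c^2(\F_k)$, then $\xi W_{k+1}^l\in L_c^2(\F_{k+1})$ for $l=1,\ldots,d$.
\end{description}
\end{lemma}

\begin{proof}
For $r>0$ and $0\leq g\in Lip(\F_k)$, the recursion (\ref{rec}) gives $\E[g\,(|W_{k+1}|^2\wedge r-M)]\leq0$. Apply (\ref{test}) and let $r\to\infty$ to get (i). By Lemma \ref{dom} with $Z=|W_{k+1}|^2$, the truncations of $W_{k+1}^l$ at $\pm i$ converge to it in $\|\cdot\|_2$. So (ii) holds for $\xi\in Lip(\F_k)$. It extends to the closure because $\|\xi W_{k+1}^l\|_2\leq\sqrt M\|\xi\|_2$ by (i).
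\end{proof}

The third lemma rests on two textbook theorems.
\begin{itemize}
\item \emph{Hahn--Banach} \cite[Theorem 3.4]{R}. Let $\mathcal O$ and $\mathcal C$ be disjoint nonempty convex subsets of a real normed space, with $\mathcal O$ open. Then there are a continuous linear functional $\ell$ and $\gamma\in\R$ such that $\ell<\gamma$ on $\mathcal O$ and $\ell\geq\gamma$ on $\mathcal C$.
\item \emph{Daniell--Stone} \cite[Theorem 4.5.2]{D}. Let $I$ be a positive linear functional on a vector lattice of real functions containing the constants. Suppose that $I(1)=1$ and that $I(\phi_i)\to0$ whenever $\phi_i\downarrow0$ pointwise. Then $I$ is the integral with respect to a probability on the $\sigma$-field generated by the lattice.
\end{itemize}

\begin{lemma}\label{sep}
Let $\mathcal C\subset L_c^1(\F_N)$ be nonempty and convex. If $\E\geq0$ on $\mathcal C$, then there is a $P\in\cP$ such that $E_P\geq0$ on $\mathcal C$.
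\end{lemma}

\begin{proof}
Separate $\mathcal C$ from the open convex cone $\mathcal O=\{\eta\in L_c^1(\F_N):\E[\eta]<0\}$. Since $\mathcal O$ is a cone, $\gamma\geq0$ and $\ell\leq0$ on $\mathcal O$. Now $\mathcal O$ contains $-1$ and $\eta-\E[\eta]-\delta$ for all $\eta$ and all $\delta>0$. Hence $\ell(1)\geq0$ and $\ell\leq\ell(1)\E$. As $\ell\neq0$, this forces $\ell(1)>0$. After rescaling,
\[
\ell(1)=1,\qquad \ell\leq\E,\qquad \ell\geq0\ \text{ on }\mathcal C .
\]
In particular $\ell$ is positive and $|\ell(\eta)|\leq\|\eta\|_1$.

Let $\phi_i\downarrow0$ in $C_{b,Lip}(\R^{d\times N})$. By Dini's theorem the convergence is uniform on bounded sets, so $\ell(\phi_i(W))\to0$ by Lemma \ref{dom} with $Z=1+\sum_k|W_k|$. The Daniell--Stone theorem and (A3) now give a probability $P$ with $E_P=\ell$ on $Lip(\F_N)$. Then $P\in\cP$, and $E_P=\ell$ on $L_c^1(\F_N)$ by continuity.
\end{proof}

\section{Discrete-time stochastic optimal control problem}

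Fix nonempty convex sets $U_0,\ldots,U_{N-1}\subset\R^m$. They need not be closed or bounded.

\begin{definition}
The set $\cU$ of admissible controls consists of all $u=(u_0,\ldots,u_{N-1})$ such that each $u_k$ is $U_k$-valued and belongs to $L_c^2(\F_k)$.
\end{definition}

The coefficients are maps $b(k,\cdot),\sigma^l(k,\cdot):\R^n\times U_k\times\Omega\to\R^n$, $f(k,\cdot):\R^n\times U_k\times\Omega\to\R$ and $\varphi:\R^n\times\Omega\to\R$, for $0\leq k<N$ and $1\leq l\leq d$. We omit $\omega$ and write
\[
B(k,x,a)=b(k,x,a)+\sum_{l=1}^d\sigma^l(k,x,a)W_{k+1}^l .
\]
The state and the total cost of $u\in\cU$ are defined path by path:
\begin{equation}\label{state}
X_0=x_0\in\R^n,\qquad X_{k+1}=B(k,X_k,u_k),\qquad G(u)=\sum_{k=0}^{N-1}f(k,X_k,u_k)+\varphi(X_N).
\end{equation}
A control $u^{\ast}$ is optimal if it minimizes $J(u)=\E[G(u)]$ over the convex set $\cU$. Its set of worst-case probabilities is
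\[
\cP^{\ast}=\{P\in\cP:E_P[G(u^{\ast})]=J(u^{\ast})\}.
\]

\section{Discrete-time stochastic maximum principle}

The coefficients are differentiable in the state and the control. The derivatives are marked by subscripts $x$ and $u$, they are $\F_k$-measurable at time $k$, and gradients are row vectors. The hypotheses of \cite{HJL} are the following, for all $k$, $l$, $x\in\R^n$ and $a\in U_k$.

\begin{description}
\item[(H1)] $b(k,x,a),\sigma^l(k,x,a)\in L_c^2(\F_k)$, $f(k,x,a)\in L_c^1(\F_k)$ and $\varphi(x)\in L_c^1(\F_N)$.
\item[(H2)] For some constant $L$, the derivatives at $(k,x,a)$ satisfy
\[
|b_x|+|b_u|+|\sigma_x^l|+|\sigma_u^l|\leq L,\qquad |f_x|+|f_u|+|\varphi_x|\leq L(1+|x|+|a|).
\]
\item[(H3)] For every $\alpha>0$, the derivatives in (H2) have a common non-random modulus of continuity $\omega_\alpha$ on $\{|x|\leq\alpha,\ |a|\leq\alpha\}$, for the distance $|x-x'|+|a-a'|$.
\end{description}

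\begin{remark}
For the vectors $u_k$, $b$ and $\sigma^l$, membership in $L_c^2$ is written in \cite{HJL} as $|\xi|\in L_c^2$. The arguments there use it componentwise, for instance to get the convexity of $\cU$, and we read it in the same way. If it restricted only the lengths of these vectors, the theorem would be false (Example \ref{ex3}).
\end{remark}

We first check that the cost lies in $L_c^1$. The approximation below is modelled on McShane's extension formula \cite{M}.

\begin{lemma}\label{well}
Assume (H1) and (H2). For every $u\in\cU$ we have $X_k\in L_c^2(\F_k)$ for $k\leq N$, and $G(u)\in L_c^1(\F_N)$.
\end{lemma}

\begin{proof}
If $\psi$ is a component of $b(k,\cdot)$ or $\sigma^l(k,\cdot)$, put $p=2$ and $\rho(z,z')=C|z-z'|$. If $\psi$ is $f(k,\cdot)$, or $\varphi$ with $k=N$, put $p=1$ and $\rho(z,z')=C(1+|z|+|z'|)|z-z'|$. By (H2) we can choose $C$ so that $|\psi(z)-\psi(z')|\leq\rho(z,z')$ on the convex domain $S$ of $\psi$.

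Let $\zeta\in L_c^2(\F_k)$ be $S$-valued and let $(z_j)$ be dense in $S$. By (H1), $\eta_i=\min_{j\leq i}\{\psi(z_j)+\rho(\zeta,z_j)\}$ belongs to $L_c^p(\F_k)$, and
\[
0\leq\eta_i-\psi(\zeta)\leq2\min_{j\leq i}\rho(\zeta,z_j).
\]
The $p$-th power of the right side is at most $C(1+|\zeta|^2)$. It tends to $0$ uniformly on each set $\{|\zeta|\leq\alpha\}$, since bounded subsets of $S$ are totally bounded. So $\psi(\zeta)\in L_c^p(\F_k)$ by Lemma \ref{dom}. Both assertions now follow from (\ref{state}), by Lemma \ref{noise}(ii) and induction on $k$.
\end{proof}

\subsection{Pathwise variation}

Fix $u^{\ast}\in\cU$ with state $X^{\ast}$. Write $B_x(k)=B_x(k,X_k^{\ast},u_k^{\ast})$, and likewise for the other derivatives. Define row vectors, path by path, by
\begin{equation}\label{back}
\lambda_N=\varphi_x(X_N^{\ast}),\qquad \lambda_k=\lambda_{k+1}B_x(k)+f_x(k),\qquad D_k=\lambda_{k+1}B_u(k)+f_u(k),
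\end{equation}
for $k=N-1,\ldots,0$, and put
\[
\Gamma^u=\sum_{k=0}^{N-1}D_k(u_k-u_k^{\ast}),\qquad u\in\cU .
\]
Our bounds are in terms of
\[
R=1+\sum_{k=0}^{N}|X_k^{\ast}|+\sum_{k=0}^{N-1}|u_k^{\ast}|\in L_c^2(\F_N),\qquad K_j=(1+L)\Big(1+\sum_{l=1}^d|W_j^l|\Big).
\]
By (H2), $|B_x(k,x,a)|$ and $|B_u(k,x,a)|$ never exceed $K_{k+1}$.

\begin{proposition}\label{diff}
Assume (H1)--(H3). Let $u\in\cU$ and $u^\varepsilon=u^{\ast}+\varepsilon(u-u^{\ast})$ for $0\leq\varepsilon\leq1$. Then $\Gamma^u\in L_c^1(\F_N)$ and
\begin{equation}\label{exp}
\|G(u^\varepsilon)-G(u^{\ast})-\varepsilon\Gamma^u\|_1=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $v=u-u^{\ast}$ and $h(\varepsilon)=G(u^\varepsilon)$, and let $X^\varepsilon$ be the state of $u^\varepsilon$. A dot denotes $d/d\varepsilon$, and a superscript $\varepsilon$ on a derivative denotes evaluation at $(X_k^\varepsilon,u_k^\varepsilon)$. On each path the chain rule gives $\dot X_0^\varepsilon=0$ and
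\begin{equation}\label{chain}
\dot X_{k+1}^\varepsilon=B_x^\varepsilon(k)\dot X_k^\varepsilon+B_u^\varepsilon(k)v_k,\qquad
\dot h(\varepsilon)=\sum_{k=0}^{N-1}\big(f_x^\varepsilon(k)\dot X_k^\varepsilon+f_u^\varepsilon(k)v_k\big)+\varphi_x(X_N^\varepsilon)\dot X_N^\varepsilon .
\end{equation}
By (\ref{back}),
\[
f_x(k)\dot X_k^0+f_u(k)v_k=D_kv_k+\lambda_k\dot X_k^0-\lambda_{k+1}\dot X_{k+1}^0 .
\]
Summing over $k$ gives $\dot h(0)=\Gamma^u$.

Define
\[
Z_0=1,\qquad Z_{k+1}=K_{k+1}(Z_k+|v_k|),\qquad Z=R+Z_N .
\]
Then $Z\in L_c^2(\F_N)$ by Lemma \ref{noise}(ii), so $Z^2\in L_c^1(\F_N)$. Induction in (\ref{chain}) gives $|\dot X_k^\varepsilon|\leq Z_k\leq Z_N$, and clearly $|v_k|,|W_{k+1}|\leq Z_N$. Hence $X_k^\varepsilon$ and $u_k^\varepsilon$ have length at most $Z$, and they lie within $\varepsilon Z$ of $X_k^{\ast}$ and $u_k^{\ast}$. In particular $|\dot h(\varepsilon)|\leq CZ^2$ by (H2).

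By (\ref{chain}), $\dot h(\varepsilon)$ is a fixed polynomial in the entries of $W$, of $v$, and of the derivatives of $b,\sigma^l,f,\varphi$ along $(X^\varepsilon,u^\varepsilon)$. On $\{Z\leq\alpha\}$ these entries are bounded by a constant, and by (H3) they differ from their values at $\varepsilon=0$ by at most $\omega_\alpha(2\alpha\varepsilon)$. So $\dot h(\varepsilon)\to\dot h(0)$ uniformly on $\{Z\leq\alpha\}$.

By the mean value theorem, $\varepsilon^{-1}(h(\varepsilon)-h(0))-\Gamma^u$ is therefore bounded in absolute value by $CZ^2$ and tends to $0$ uniformly on each $\{Z\leq\alpha\}$. Lemma \ref{dom} gives (\ref{exp}). The difference quotients lie in $L_c^1(\F_N)$ by Lemma \ref{well}, and hence so does $\Gamma^u$.
\end{proof}

\subsection{Variational inequality}

\begin{theorem}\label{vi}
Assume (H1)--(H3) and let $u^{\ast}$ be optimal. Then some $P^{\ast}\in\cP^{\ast}$ satisfies $E_{P^{\ast}}[\Gamma^u]\geq0$ for all $u\in\cU$.
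\end{theorem}

\begin{proof}
Put $\xi^u=G(u^{\ast})-J(u^{\ast})+\Gamma^u\in L_c^1(\F_N)$. Since $\Gamma^{u^{\ast}}=0$, we have $\E[\xi^{u^{\ast}}]=0$. Optimality, (\ref{exp}) and sublinearity give
\[
0\leq J(u^\varepsilon)-J(u^{\ast})=\E\big[(1-\varepsilon)\xi^{u^{\ast}}+\varepsilon\xi^u\big]+o(\varepsilon)\leq\varepsilon\,\E[\xi^u]+o(\varepsilon).
\]
So $\E\geq0$ on $\{\xi^u:u\in\cU\}$, and this set is convex because $u\mapsto\xi^u$ is affine. Lemma \ref{sep} gives a $P^{\ast}\in\cP$ with $E_{P^{\ast}}[\xi^u]\geq0$ for all $u\in\cU$. Thus
\[
E_{P^{\ast}}[\Gamma^u]\geq J(u^{\ast})-E_{P^{\ast}}[G(u^{\ast})]\geq0 .
\]
For $u=u^{\ast}$ the left side vanishes, so $P^{\ast}\in\cP^{\ast}$.
\end{proof}

\subsection{Maximum principle}

For $p\in\R^n$ and $q=[q^1,\ldots,q^d]\in\R^{n\times d}$, the Hamiltonian is
\[
H(k,x,a,p,q)=p^Tb(k,x,a)+\sum_{l=1}^d(q^l)^T\sigma^l(k,x,a)+f(k,x,a).
\]
The adjoint equation of \cite{HJL} under a probability $P^{\ast}\in\cP$ reads
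\begin{equation}\label{adj}
\left\{
\begin{array}{l}
P_k=E_{P^{\ast}}[Y_{k+1}|\F_k],\qquad Q_k=[Q_k^1,\ldots,Q_k^d]=E_{P^{\ast}}[Y_{k+1}W_{k+1}^T|\F_k],\\[4pt]
\displaystyle Y_k=b_x^T(k)P_k+\sum_{l=1}^d(\sigma_x^l(k))^TQ_k^l+f_x^T(k),\qquad k=N-1,\ldots,0,\\[4pt]
Y_N=\varphi_x^T(X_N^{\ast}).
\end{array}
\right.
\end{equation}
For the square integrability in the next lemma, compare \cite[Lemma 4.5]{HJL} and \cite[Remark 3]{AM}.

\begin{lemma}\label{cond}
Assume (H1) and (H2), and let $P^{\ast}\in\cP$. Then (\ref{adj}) has a unique solution. It is square integrable under $P^{\ast}$, each $D_k$ is $P^{\ast}$-integrable, and
\[
E_{P^{\ast}}[D_k|\F_k]=H_u(k,X_k^{\ast},u_k^{\ast},P_k,Q_k),\qquad k=0,\ldots,N-1 .
\]
\end{lemma}

\begin{proof}
The equation is an explicit backward recursion, and $|Y_N|,|f_x(k)|\leq LR$. If $Y_{k+1}\in L^2(P^{\ast})$, the conditional Cauchy--Schwarz inequality and Lemma \ref{noise}(i) give
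\[
|P_k|^2+|Q_k|^2\leq(1+M)E_{P^{\ast}}[|Y_{k+1}|^2\,|\F_k],
\]
so $P_k,Q_k,Y_k\in L^2(P^{\ast})$. This proves existence, uniqueness and square integrability.

Backward induction in (\ref{back}) gives $|\lambda_k|\leq CR\prod_{j>k}K_j$. Hence $\lambda_k$, $\lambda_{k+1}W_{k+1}^l$ and $D_k$ are bounded by $CR\,K_1\cdots K_N$. This bound is integrable, since $R$ and, by Lemma \ref{noise}(ii), $K_1\cdots K_N$ belong to $L_c^2(\F_N)$.

Suppose that $E_{P^{\ast}}[\lambda_{k+1}|\F_{k+1}]=Y_{k+1}^T$, which is true for $k=N-1$. By the tower property,
\[
E_{P^{\ast}}[\lambda_{k+1}|\F_k]=P_k^T,\qquad E_{P^{\ast}}[\lambda_{k+1}W_{k+1}^l|\F_k]=(Q_k^l)^T .
\]
Now condition (\ref{back}) on $\F_k$. The derivatives of $b$ and $\sigma^l$ at time $k$ are bounded and $\F_k$-measurable, so we get $E_{P^{\ast}}[\lambda_k|\F_k]=Y_k^T$ and the stated formula for $D_k$. Backward induction completes the proof.
\end{proof}

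We can now prove \cite[Theorem 4.6]{HJL}.

\begin{theorem}\label{main}
In the setting of Sections 2 and 3, assume (H1)--(H3). Let $u^{\ast}$ be an optimal control with state $X^{\ast}$. Then there is a $P^{\ast}\in\cP^{\ast}$ such that, $P^{\ast}$-a.s.,
\begin{equation}\label{mp}
H_u(k,X_k^{\ast},u_k^{\ast},P_k,Q_k)(a-u_k^{\ast})\geq0\quad\text{for all }a\in U_k,\ k=0,\ldots,N-1,
\end{equation}
where $(P_k,Q_k)$ solves (\ref{adj}) under $P^{\ast}$.
\end{theorem}

\begin{proof}
Take $P^{\ast}$ from Theorem \ref{vi}, and fix $k$ and $a\in U_k$. For $g\in Lip(\F_k)$ with $0\leq g\leq1$, put $u_k=u_k^{\ast}+g(a-u_k^{\ast})$ and $u_j=u_j^{\ast}$ for $j\neq k$. Then $u\in\cU$ and $\Gamma^u=g\eta$, where $\eta=D_k(a-u_k^{\ast})$. Proposition \ref{diff} with $g=1$ shows that $\eta$ is integrable, and Theorem \ref{vi} gives $E_{P^{\ast}}[g\eta]\geq0$. Since $a-u_k^{\ast}$ is $\F_k$-measurable, (\ref{test}) and Lemma \ref{cond} yield
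\[
0\leq E_{P^{\ast}}[\eta|\F_k]=H_u(k,X_k^{\ast},u_k^{\ast},P_k,Q_k)(a-u_k^{\ast})\quad P^{\ast}\text{-a.s.}
\]
Apply this to a countable dense subset of $U_k$ and use continuity in $a$ to obtain (\ref{mp}).
\end{proof}

\section{Examples}

In this section $d=n=m=1$, $\sigma^1=0$ and $f=0$. We take $\Omega=[0,1]^N$ with coordinates $W_k$, and $F_\theta=\delta_\theta$ for $\theta\in[0,1]$. Then $\E$ is the supremum over $\Omega$, $\cP$ consists of all Borel probabilities, and $L_c^p(\F_N)=C(\Omega)$.

\begin{example}
Not every worst-case probability can serve as $P^{\ast}$. Let $N=1$, $U_0=\R$, $X_1=u_0$ and $\varphi(x)=(x-W_1)^2$. Then $u_0^{\ast}=1/2$, and $\cP^{\ast}$ consists of all probabilities on $\{0,1\}$. Since $H_u=1-2E_{P^{\ast}}[W_1]$, only $P^{\ast}=(\delta_0+\delta_1)/2$ satisfies (\ref{mp}).
\end{example}

\begin{example}
The modulus in (H3) cannot be allowed to depend on the path. Let $N=1$, $U_0=[0,1]$, $X_1=u_0$ and
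\[
\varphi(x)=-x+W_1\big(1-\cos(\pi x/W_1)\big),
\]
where the second term is $0$ if $W_1=0$. Then (H1) and (H2) hold, and $\varphi_x$ is Lipschitz in $x$ on every path. Evaluating at $W_1=u_0$ gives $J(u)\geq u_0\geq0=J(0)$, so $u_0^{\ast}=0$ is optimal. But $H_u=\varphi_x(0)=-1$ under every probability, and (\ref{mp}) fails.
\end{example}

\begin{example}\label{ex3}
It is not enough in (H1) that $|b|$ lie in $L_c^2$. Let $N=2$, $b(0,x,a)=0$, $b(1,x,a)=2I_{\{W_1>0\}}-1$ and $\varphi(x)=x-W_1$. Then $|b(1,x,a)|=1$, and all the other hypotheses hold. For every control, the total cost is $1-W_1$ if $W_1>0$ and $-1$ if $W_1=0$. So every control is optimal with value $1$, but $\cP^{\ast}$ is empty.
\end{example}

\begin{thebibliography}{99}

\bibitem{AM} A. Ahmadova, N. I. Mahmudov, Maximum principle for discrete time mean-field stochastic optimal control problems, arXiv:2210.01197.

\bibitem{B85} J. V. Burke, Descent methods for composite nondifferentiable optimization problems, Math. Programming 33 (1985), 260--279.

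\bibitem{B87} J. V. Burke, Second order necessary and sufficient conditions for convex composite NDO, Math. Programming 38 (1987), 287--302.

\bibitem{CCD} P. Carpentier, G. Cohen, A. Dallagi, Particle methods for stochastic optimal control problems, arXiv:0907.4663.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{D} R. M. Dudley, Real Analysis and Probability, Cambridge University Press, 2002.

\bibitem{He} W. He, Maximum principle for discrete-time robust stochastic optimal control problem, arXiv:2508.17249.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim. 54 (2016), 918--945.

\bibitem{HJL} M. Hu, S. Ji, X. Li, Maximum principle for discrete-time stochastic optimal control problem under distribution uncertainty, arXiv:2206.12846.

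\bibitem{HW} M. Hu, F. Wang, Maximum principle for stochastic recursive optimal control problem under model uncertainty, arXiv:1909.03479.

\bibitem{LH} X. Li, M. Hu, Maximum principle for stochastic optimal control problem under convex expectation, arXiv:2408.10587.

\bibitem{LZ} X. Lin, W. Zhang, A maximum principle for optimal control of discrete-time stochastic systems with multiplicative noise, IEEE Trans. Automat. Control 60 (2015), 1121--1126.

\bibitem{MO} S. Mazur, W. Orlicz, Sur les espaces m\'etriques lin\'eaires II, Studia Math. 13 (1953), 137--179.

\bibitem{M} E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837--842.

\bibitem{P90} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim. 28 (1990), 966--979.

\bibitem{P19} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

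\bibitem{R} W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, 1991.

\bibitem{WZ} Z. Wu, F. Zhang, Maximum principle for discrete-time stochastic optimal control problem and stochastic game, Math. Control Relat. Fields 12 (2022), 475--493.

\bibitem{YZ} J. Yong, X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer, 1999.

\end{thebibliography}

\end{document}
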